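# How Much Search Is a Tool Worth? A Tight Law for Sampled Softmax Transformers of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Diligent Learner* framework proposes that test-time search can carry existing architectures to ever deeper problems. Experiments on a GF(2) reconstruction benchmark suggest that tools are needed instead. We determine the exchange rate between the two. We consider softmax transformers with Lipschitz layers, sampled outputs, and fixed depth, head count and head dimension $D\ge2$. The search procedure is arbitrary, but it sees the solution prefix only through the model. With attention logits bounded by a constant, one reading of the prefix and $T$ tokens of search, the greatest benchmark depth that any such system can solve is
$$\Theta\big((\log T)^{D+1}/(\log\log T)^{D}\big).$$
A tool that stores $B$ bits adds $\Theta(B)$ to this depth. We also find the tight dependence on the logit scale and on the number of readings, when these and $B$ are at most a small power of $T$. Beyond the resulting horizon, step success falls to chance. A program of constant length that reads the prompt in place has no horizon. The results are asymptotic and use no complexity assumptions.

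## 1 Introduction

A language model can be given more time at inference by sampling longer traces, voting, or searching over partial solutions [Wang et al., 2022, Yao et al., 2023]. Shalev-Shwartz and Shashua [2025] show that search with backtracking is efficient whenever the model proposes a good next step with probability $\gamma$ bounded away from zero.

Koplow and Galanti [2026] built a benchmark to measure $\gamma$. The evidence for step $g+1$ is masked by a parity that depends on the $g$ earlier steps. They observed that $\gamma_g$ decays without tools and stays high with them. They also noted that data must still be copied into a tool call, and suggested letting programs act directly on the input. Experiments at finitely many depths and budgets leave the main question open: *can more search do the work of a tool, and if so, how much more?*

Lower bounds for a single forward pass do not answer this question, and neither do linear lower bounds on chain-of-thought length. A search procedure may revisit one context exponentially often, choose its probes adaptively, and run any computation on the replies.

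We give an answer that is tight up to constant factors. It applies to softmax transformers with fixed depth, head count and head dimension $D\ge 2$, whose layers are Lipschitz and whose outputs are sampled. Let $\beta\ge1$ bound the product of the query and key norms, and define
$$\Phi(\beta,\lambda):=\begin{cases}\dfrac{\lambda^{D+1}}{(1+\log(\lambda/\beta))^{D}}&\text{if }\beta\le\lambda,\\[2ex] \beta^{(D-1)/2}\,\lambda^{(D+3)/2}&\text{if }\beta\ge\lambda.\end{cases}\tag{1}$$
Suppose a procedure spends $T$ tokens, has the model read the prefix $R$ times, and keeps $B$ bits about the prefix in an external tool. It has no other access to the prefix. For $\beta,R,B$ at most a small power of $T$, the greatest depth reachable by any such model and procedure is
$$g^\star=\Theta\big(B+R\,\Phi(\beta,\log T)\big).\tag{2}$$

Depth is therefore linear in tool memory and, for a fixed model, polylogarithmic in search. Scaling attention logits by the logarithm of the context length gains only a power of $\log\log T$. We also show that a Diligent Learner with polynomial context length and a shallow search tree stays at chance even when it may run forever.

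## 2 Related Work

**The power of chain-of-thought.** Transformers with saturated attention simulate Turing machines efficiently [Merrill and Sabharwal, 2024]. Softmax simulations are known with exponential slowdown [Jiang et al., 2025] and with models that grow with the context [Brösamle and Eckstein, 2026]. On the negative side, Hahn [2020] bounds the influence of one token on soft attention, and L. Chen et al. [2024] prove multi-layer lower bounds without chain-of-thought. Amiri et al. [2025] prove linear bounds on trace length for hard attention. Kraus et al. [2026] show that traces expressible in C-RASP over a finite alphabet stay within $\mathsf{TC}^0$. Our bounds concern a different model class. They are stretched-exponential, hold on average, and cover adaptive search.

**Compressing attention.** Summarizing a kernel sum by Taylor moments goes back to fast multipole and Gauss transforms [Greengard and Strain, 1991]. Alman and Song [2023] apply polynomial approximation to attention. Gupta et al. [2025] handle large logits in fixed dimension by discarding negligible keys and using a polynomial on the rest, an idea that we borrow; see also Huang and Chen [2026]. Liberty et al. [2026] and J. Chen et al. [2026] give nearly tight cache bounds in high dimension. The latter assume inverse-polynomial accuracy and leave adaptive inputs open. To bound search, we need a summary that is valid for all queries at once, at accuracy that may be stretched-exponentially small. Our count uses the parallel-body device of Dudley [1974] and Bronshtein and Ivanov [1975].

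**Tools as memory.** The closest conceptual predecessor is Malach et al. [2025], who show that tools overcome the bounded memory of state space models. There the memory bound is part of the architecture. A transformer keeps its entire cache, so we must determine how much of that cache search can reach.

## 3 Background

### 3.1 The Diligent Learner

The learner explores a tree of partial solutions. At each node it samples a step, which opens a child, gives a final answer, or backtracks. If good steps have probability at least $\gamma$ and backtracking is reliable, the search overhead is about $1/\gamma$ per step, up to a logarithmic factor [Shalev-Shwartz and Shashua, 2025].

### 3.2 Stepwise reconstruction over GF(2)

**Instances and evidence.** We use the oracle of Koplow and Galanti [2026, Sec. 4.2], without rejection of batches. Supports $S_1,\dots,S_{g+1}$ are independent and uniform among the $N=\binom p{d-1}$ subsets of $[p]$ of size $d-1$. Put $M_j(v)=\prod_{i\in S_j}v_i$. The *prefix* $P_g$ is the $gp$-bit string listing the indicator vectors of $S_1,\dots,S_g$. Our lower bounds hold equally for any other fixed-length encoding.

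The *evidence* consists of $K$ independent triples $(a,v,y)$. Here $a$ is uniform in $\{0,1\}^g$, the payload $v\in\{0,1\}^p$ is uniform of weight $w$, and
$$y=M_{g+1}(v)\oplus\bigoplus_{j\le g}a_jM_j(v).$$
The step success $\gamma_g$ is the probability of naming $S_{g+1}$. We write
$$\rho=\binom w{d-1}\Big/\binom p{d-1},\qquad \kappa=\rho^2+(1-\rho)^2.$$

**The decoder.** Given the prefix, the decoder of Koplow and Galanti cancels the mask and intersects the payloads with $M_{g+1}(v)=1$. One example eliminates a given coordinate outside $S_{g+1}$ with probability $\rho(p-w)/(p-d+1)$. The decoder therefore fails with probability at most
$$(p-d+1)\Big(1-\rho\,\frac{p-w}{p-d+1}\Big)^K.\tag{3}$$
The *standard parameters* are $p=12$, $d=4$, $w=10$ and $K=64$. They give $N=220$ and $\kappa=61/121$, and (3) equals $9(29/33)^{64}<0.003$.

## 4 Theory

Logarithms are natural. Unless stated otherwise, constants depend only on the number of layers $L$, the number of heads $H$, and the head dimension $D\ge2$.

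### 4.1 Problem formulation

**Models.** Position $t$ has state vectors $x_t^0,\dots,x_t^L$. The state $x_t^0$ is any function of $t$ and its token. For $l<L$, designated coordinates of $x_t^l$ hold a query, a key and a value in $\mathbb R^D$ for each head, with
$$\|q_t\|_2\le\beta,\qquad\|k_t\|_2\le1,\qquad\|z_t\|_\infty\le1.$$
We call $\beta\ge1$ the *scale*. A head outputs
$$\sum_{j\le t}e^{\langle q_t,k_j\rangle}z_j\Big/\sum_{j\le t}e^{\langle q_t,k_j\rangle}.$$
Let $o_t^l\in[-1,1]^{HD}$ collect the head outputs computed from the states of layer $l-1$. Then $x_t^l=F_{l,t}(x_t^{l-1},o_t^l)$. The last state $x_t^L$ is the one-hot vector of the sampled token.

The maps $F_{l,t}$ may use fresh randomness. The model is *$\Lambda$-stable*, for $\Lambda\ge1$, if for each such map $F$ and any inputs $\xi,\xi'$, the outputs can be coupled so that
$$\mathbb E\|F(\xi)-F(\xi')\|_\infty\le\Lambda\|\xi-\xi'\|_\infty.$$
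A fixed dense transformer with bounded embeddings, RoPE, normalization with a positive stabilizer, and softmax sampling has constant $\beta$ and $\Lambda$. With logarithmic attention scaling, both are $O(\log T)$ on the first $T$ positions. Exact argmax decoding and hard routing are not stable.

**Search procedures.** There is a *hidden text* of known length and a *visible input*. On the benchmark these are the prefix and the evidence. A *$(T,R,B)$-procedure* receives the visible input and a $B$-bit *note*, which is a function of the hidden text chosen in advance. The note models the memory of a stateful tool. Starting from the empty context, the procedure has two operations.

1. **Extend.** Append a chosen token to any stored context, run the model at the new position, and receive the sampled token.
2. **Paste.** Append the whole hidden text to any stored context and run the model over it. Nothing is returned, and only the completed context is stored.

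Old contexts and their states remain available. On every sequence of replies, the procedure makes at most $R$ pastes and processes at most $T$ positions. Its own computation and randomness are unrestricted.

This covers chain-of-thought, voting, self-verification and backtracking. It also covers any tool that sees only the evidence and what the model writes. Some restriction on access to the prefix is necessary, since otherwise the procedure could run the decoder without the model.

### 4.2 The summary construction

**Caps span a small space.** For a finite set $\mathcal K$ of keys, define the *gap*
$$\Delta_q(k)=\max_{k'\in\mathcal K}\langle q,k'\rangle-\langle q,k\rangle.$$
A long query gives appreciable weight only to keys of small gap, which form a cap. If caps may be enlarged slightly, their indicators lie in a space of low dimension.

**Lemma 4.1** (Approximate caps). *Let $\mathcal K$ be a finite subset of the unit ball of $\mathbb R^D$ and let $0<\sigma\le1$. There is a space of functions on $\mathcal K$, of dimension $O(\sigma^{-(D-1)})$, that contains for every unit vector $u$ the indicator of a set $C_u$ with*
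$$\{\Delta_u\le\sigma^2\}\subseteq C_u\subseteq\{\Delta_u\le3\sigma^2\}.$$

**One summary for all queries.** On a cap, the exponential is close to a polynomial. Matching the corresponding moments replaces a long context by a short weighted one.

**Lemma 4.2** (Uniform summary). *Let $\lambda\ge1$ and $n,\beta\le e^\lambda$. Given $n$ key–value pairs, put*
$$Z(q)=\sum_je^{\langle q,k_j\rangle},\qquad U(q)=\sum_je^{\langle q,k_j\rangle}z_j.$$
*There is a list of pairs with nonnegative weights and values in $[-1,1]^D$, described by $O(\Phi(\beta,\lambda))$ bits, whose weighted sums $\tilde Z,\tilde U$ satisfy*
$$|\tilde Z(q)-Z(q)|\le e^{-\lambda}Z(q),\qquad\|\tilde U(q)-U(q)\|_\infty\le e^{-\lambda}Z(q)$$
*for all $\|q\|_2\le\beta$.*

### 4.3 Theoretical guarantees

The next two theorems apply to arbitrary hidden texts. Together they show that one paste followed by $T$ tokens of search is worth $\Theta(\Phi(\beta,\log T))$ bits.

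**Theorem 4.3** (What search cannot exceed). *Let $T\ge3$ and $\beta,\Lambda\le T$. Fix a $\Lambda$-stable model of scale $\beta$ and a $(T,R,B)$-procedure. Give Alice the hidden text and Bob the visible input. They have a randomized protocol that exchanges at most $B+CR\,\Phi(\beta,\log T)$ bits and in which, on all inputs, Bob's output is within total variation $1/T$ of the procedure's output.*

**Theorem 4.4** (What search can attain). *There are $c,C>0$ with the following property. Suppose $n\ge2$, $T\ge n^C$ and*
$$n\le B+cR\,\Phi(\beta,\log T).$$
*Then there are a one-layer, one-head, $1$-stable model of scale $\beta$ and a $(T,R,B)$-procedure that recover every $n$-bit hidden text with probability at least $0.999$. The model's position embeddings depend on $n$, $\beta$ and $T$.*

Thm. 4.4 is proved in Appendix B. All other proofs are in Appendix A.

## 5 The Benchmark

Koplow and Galanti prove that a single example reveals little to a solver without the prefix. We need a guarantee for the whole batch, against a solver that can also ask questions about the prefix.

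**Lemma 5.1** (The mask resists interaction). *Give Alice $P_g$ and Bob the evidence. If they exchange at most $s$ bits and Bob then lists at most $J$ supports, the list contains $S_{g+1}$ with probability at most*
$$J/N+2^{s+K}\kappa^{g/2}.$$

**Validators.** Lists account for the benchmark's exact validator. Suppose a procedure may submit $J$ guesses adaptively. Run it with every guess rejected, and record its guesses. Whenever the original procedure succeeds, this list contains $S_{g+1}$. When $J$ guesses are allowed, $\gamma_g$ denotes the probability that one of them is correct.

## 6 Results

### 6.1 The reasoning horizon

**Theorem 6.1** (Horizon law).

*(i) Let $T\ge3$ and $\beta,\Lambda\le T$. For all benchmark parameters, every $\Lambda$-stable model of scale $\beta$ and every $(T,R,B)$-procedure with $J$ guesses satisfy*
$$\gamma_g\le\frac JN+\frac1T+2^{K+B+CR\,\Phi(\beta,\log T)}\,\kappa^{g/2}.\tag{4}$$

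*(ii) Take the standard parameters and $J=1$. There are $c,C>0$ such that the following holds for all large $T$, all $1\le\beta,R\le T^c$ and all $0\le B\le T^c$. Put $G=B+R\,\Phi(\beta,\log T)$.*

- *If $1\le g\le cG$, some $1$-stable model of scale $\beta$ and some $(T,R,B)$-procedure achieve $\gamma_g\ge0.99$.*
- *If $g\ge CG$, every $T$-stable model of scale $\beta$ and every $(T,R,B)$-procedure have $\gamma_g\le\frac1{220}+\frac2T$.*

For one paste and no note, the law reads as follows.

| Attention scale | Horizon, up to constants |
|---|---|
| $\beta$ constant | $(\log T)^{D+1}/(\log\log T)^D$ |
| $\beta=\Theta(\log T)$ | $(\log T)^{D+1}$ |
| $\log T\le\beta\le T^c$ | $\beta^{(D-1)/2}(\log T)^{(D+3)/2}$ |

### 6.2 Search versus tool building

With only $220$ candidates, a validator can test them all. To remove this option, we use the *growing parameters*
$$p=g,\qquad d-1=\lceil\log g\rceil,\qquad w=p-\Big\lfloor\frac{p\log2}{d-1}\Big\rfloor,\qquad K=\lceil10\log^2g\rceil.$$

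**Corollary 6.2** (One model, with and without a built tool). *Fix a model with constant $\beta$ and $\Lambda$, and take the growing parameters.*

*(i) There is $c>0$, depending on the model, such that every $(T,1,0)$-procedure with polynomially many guesses and*
$$\log T\le c\,g^{1/(D+1)}(\log g)^{D/(D+1)}$$
*has $\gamma_g\le g^{-(1-o(1))\log g}$. With logarithmic attention scaling, the same holds for $\log T\le c\,g^{1/(D+1)}$.*

*(ii) Suppose the model samples from bounded output logits and may run a program that reads the prompt in place. Then $O(1)$ generated tokens give $\liminf_g\gamma_g>0$.*

The constant in (ii) is the model's chance of writing the decoder. It may be tiny for an untrained model, but it does not depend on depth.

### 6.3 Unlimited time

Thm. 4.4 uses a procedure that keeps statistics across many trials. A learner whose only memory is its current context obeys a bound that does not involve time at all.

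Consider a model with deterministic $\Lambda$-Lipschitz layers, the last of which produces the logits for softmax sampling. The root context contains the prefix once, surrounded by text determined by the evidence, and ends with at least one token of that text. At a node, the model samples a step. A fixed rule, which sees the evidence and the text generated along the current path, decides where the step ends. It also decides whether the step opens a child, gives an answer, or jumps back to this node or an ancestor. A jump erases the text after its target. There is no limit on retries.

**Theorem 6.3** (Unlimited backtracking). *Suppose the search tree has depth at most $h$, contexts have length at most $W\ge3$, and $\beta,\Lambda\le W$. Then, with no bound on running time,*
$$\gamma_g\le\frac1N+\frac1W+2^{K+C\Phi(\beta,\,h+\log W)}\,\kappa^{g/2}.$$

For a fixed model, either parameter family, polynomial $W$ and $h=o(g^{1/(D+1)})$, the bound is $1/N+o(1)$. The case $h=0$ includes resampling complete solutions until the model's own sampled verdict accepts one.

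## 7 Discussion

For stable softmax transformers of fixed size, a non-vanishing $\gamma$ cannot be obtained in general from training or from polynomial search. Thm. 6.1 holds for every choice of weights within the stated bounds, on a task that a short program solves. It also identifies what helps. Computation applied to the model's output is already free in our lower bound. What moves the horizon is external memory, rereading, sharper attention, a larger architecture, or a program with direct access to the input.

The law is asymptotic, and its constants grow rapidly with $D$. It does not explain the failures measured at $g\le127$ for models with large heads, and it is consistent with the success of copy-based tools at those depths. It does not cover discontinuous operations or additive relative-position biases. Bound (4) is informative only when $K$ is small compared with $g$. The matching construction uses designed position embeddings and external linear algebra, so a trained model may have a shorter horizon.

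## Impact Statement

This paper proves mathematical statements about an idealized model of inference. They may inform how computation is divided between search and tools. They should not be read as safety guarantees for deployed systems.

## A Proofs

For $\beta,\lambda\ge1$, put
$$\mu=\min(\beta,\lambda),\qquad\ell=\frac{\lambda}{\log(e\lambda/\mu)}.$$
Then $1\le\mu\le\ell\le\lambda$, and
$$\Phi(\beta,\lambda)=\lambda\,\ell^D(\beta/\mu)^{(D-1)/2}\ge\lambda.\tag{5}$$
The function $\Phi$ is continuous, and on each branch of (1) we have $1\le\partial\log\Phi/\partial\log\lambda\le D+1$. Hence
$$\Phi(\beta,\lambda)\le\Phi(\beta,t\lambda)\le t^{D+1}\Phi(\beta,\lambda)\qquad(t\ge1).\tag{6}$$

### Lemma 4.1 (Approximate caps)

*Proof.* Call $(u,k)$ *tight* if $u$ is a unit vector, $k\in\mathcal K$ and $\Delta_u(k)\le\sigma^2$. Partition $\mathbb R^D$ into a grid of cubes of diameter $\sigma$. For a cube $Q$, let $A_Q$ be the set of keys $k$ that belong to a tight pair $(u,k)$ with $u+k\in Q$.

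*Few cubes are used.* Let $\Omega$ be the convex hull of $\mathcal K$. For a tight pair, the distance from $u+k$ to $\Omega$ is at most $1$. Projecting onto $u$ shows that it is at least $1-\sigma^2$. So every cube with $A_Q\ne\emptyset$ lies in the shell of points whose distance from $\Omega$ is in $[1-2\sigma,1+\sigma]$.

For $\sigma\le1/4$, this shell has volume $O(\sigma)$. Indeed, its level sets bound convex bodies inside the ball of radius $3$, so they have area $O(1)$. Thus $O(\sigma^{-(D-1)})$ cubes are used. For $\sigma>1/4$, only $O(1)$ cubes meet that ball.

*Pairs in one cube are close.* Let $(u,k)$ and $(u',k')$ be tight, with sums in the same cube, and put $\theta=\langle u-u',k-k'\rangle$. Tightness gives $\theta\ge-2\sigma^2$. We also have
$$4\theta\le\|u-u'\|^2+\|k-k'\|^2+2\theta=\|(u+k)-(u'+k')\|^2\le\sigma^2.$$
It follows that $\|k-k'\|\le3\sigma$ and
$$\Delta_u(k')=\Delta_u(k)+\langle u',k-k'\rangle+\theta\le\sigma^2+\sigma^2+\sigma^2/4\le3\sigma^2.\tag{7}$$

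*The space.* Call two cubes *neighbors* if their distance is at most $6\sigma$. Each cube has $O(1)$ neighbors. Take the span of the indicators of all sets
$$A_Q\setminus\bigcup_{Q'\in\mathcal N}A_{Q'},$$
where $Q$ is a used cube and $\mathcal N$ is a set of its neighbors. This span has dimension $O(\sigma^{-(D-1)})$.

Fix $u$. Call $Q$ *active* if $u+k\in Q$ for some tight pair $(u,k)$, and let $C_u$ be the union of the active sets $A_Q$. It contains every key with $\Delta_u\le\sigma^2$, and by (7) all its keys have $\Delta_u\le3\sigma^2$.

Suppose two active cubes, with witnesses $k$ and $k'$, have a key in common. Both witnesses are within $3\sigma$ of that key, so $\|(u+k)-(u+k')\|\le6\sigma$ and the cubes are neighbors. Order the active cubes, and remove from each $A_Q$ the sets of its earlier active neighbors. This partitions $C_u$ into sets of the displayed form. □

### Lemma 4.2 (Uniform summary)

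*Proof.* Let $r=\lceil300\ell\rceil$, and let $\tau$ be the Taylor polynomial of $e^{-x}$ of degree $r-1$. Put $y=\lambda/\mu\ge1$. Since $\log(ey)\le2\sqrt y$, we have $r/(30e\mu)\ge\sqrt{ey}$. For $0\le x\le30\mu$, this gives
$$|e^{-x}-\tau(x)|\le\frac{x^r}{r!}\le\Big(\frac{30e\mu}r\Big)^r\le(ey)^{-r/2}\le e^{-5\lambda}.$$

For each query $q$, we define a function $f_q$ on the keys with $|f_q-e^{-\Delta_q}|\le e^{-5\lambda}$.

- If $\|q\|\le5\lambda$, then $\Delta_q\le2\|q\|\le10\mu$. Take $f_q=\tau(\Delta_q)$.
- Otherwise $\mu=\lambda$, and $5\lambda2^j<\|q\|\le5\lambda2^{j+1}$ for some $j\ge0$ with $2^j\le\beta/\lambda$. Apply Lem. 4.1 with $\sigma^2=2^{-j}$ and $u=q/\|q\|$. On $C_u$ we have $\Delta_q\le30\lambda$, and off $C_u$ we have $\Delta_q>5\lambda$. Take $f_q=\mathbf 1_{C_u}\tau(\Delta_q)$.

The gap is affine in $k$, so $\tau(\Delta_q)$ is a polynomial in $k$ of degree less than $r$. All the $f_q$, together with the constants, therefore lie in one space $\mathcal V$ of dimension at most
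$$r^D\Big(1+\sum_{j\ge0:\ 2^j\le\beta/\lambda}O\big(2^{j(D-1)/2}\big)\Big)=O\big(\ell^D(\beta/\mu)^{(D-1)/2}\big).$$
The sum is geometric because $D\ge2$.

By Carathéodory's theorem for cones, there are weights $w_j\ge0$, at most $(D+1)\dim\mathcal V$ of them nonzero, such that
$$\sum_jw_jf(k_j)\,(1,z_j)=\sum_jf(k_j)\,(1,z_j)\qquad\text{for all }f\in\mathcal V.$$
In particular, $\sum_jw_j=n$. Taking $f=f_q$ shows that each coordinate of $\sum_j(w_j-1)e^{-\Delta_q(k_j)}(1,z_j)$ has absolute value at most $2ne^{-5\lambda}\le2e^{-4\lambda}$.

Round the retained weights, keys and values to accuracy $e^{-8\lambda}$, in Euclidean norm for the keys. Keep the weights nonnegative and the values in $[-1,1]^D$. With the maximum in the definition of $\Delta_q$ held fixed, this changes each weighted sum by at most $5n\beta e^{-8\lambda}\le5e^{-6\lambda}$.

The total error is at most $e^{-\lambda}$, while $\sum_je^{-\Delta_q(k_j)}\ge1$. Multiplying by $\max_je^{\langle q,k_j\rangle}$ gives both inequalities. Each retained pair costs $O(\lambda)$ bits, so (5) gives the size bound. □

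### Theorem 4.3 (What search cannot exceed)

*Proof.* Put $A=7\sqrt D\,\beta\Lambda LT^2$ and $\varepsilon=A^{-L}/2$. We use Lem. 4.2 with $\lambda=\log(1/\varepsilon)$, which lies between $\log T$ and $O(\log T)$. By (6), each summary has $O(\Phi(\beta,\log T))$ bits.

*The protocol.* Alice sends the note, and Bob runs the procedure. Alice computes and stores the states at pasted positions. Bob does so at all other positions.

When the procedure pastes onto a context, Bob sends its length and the index of the last paste in it, if there is one. For every layer and head, he also sends a summary of his positions in that context. Alice computes the new block from these summaries and her own stored positions. She replies, for every layer and head, with a summary of all her positions in the new context.

To extend a context, Bob uses his own positions and the summaries received at its last paste. This needs no communication. The total cost is $B+O(R\,\Phi(\beta,\log T))$ bits.

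*Error in one head.* Consider a head's full numerator $U$ and denominator $Z$, computed from the simulated states. Replacing one party's positions by their summary gives $\tilde U$ and $\tilde Z$, each within $\varepsilon Z$. Since $\|\tilde U/\tilde Z\|_\infty\le1$,
$$\Big\|\frac{\tilde U}{\tilde Z}-\frac UZ\Big\|_\infty\le\frac{\|\tilde U-U\|_\infty+|\tilde Z-Z|}{Z}\le2\varepsilon.$$

Now suppose that the real and simulated states entering a layer differ by at most $\eta$ in sup norm at every position, where $\eta\ge\varepsilon$. The attention logits then differ by at most $2\sqrt D\beta\eta$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. The inputs of $F_{l,t}$ therefore differ by at most
$$\eta+4\sqrt D\beta\eta+2\varepsilon\le7\sqrt D\beta\eta.\tag{8}$$

*The coupling.* Give the procedure the same random bits in both executions, and couple each evaluation of $F_{l,t}$ using stability. Call an evaluation at layer $l$ *bad* if its two outputs differ by more than $\varepsilon A^l$. Since $\varepsilon A^L<1$, the sampled one-hot vectors agree until a bad evaluation occurs. Until then, both executions perform the same operations and have the same layer-$0$ states.

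Condition on any history with no bad evaluation. By (8) and Markov's inequality, the next evaluation is bad with probability at most $7\sqrt D\beta\Lambda/A=1/(LT^2)$. There are at most $LT$ evaluations, so the outputs agree with probability at least $1-1/T$. □

### Lemma 5.1 (The mask resists interaction)

*Proof.* We adapt the discrepancy argument for inner product [Chor and Goldreich, 1988]. By averaging, fix the protocol's randomness. Let $E$ be the event that the list contains $S_{g+1}$. Write the examples as $(a^i,v^i,y^i)$, and put
$$m^i=(M_j(v^i))_{j\le g},\qquad\chi_i=(-1)^{y^i+\langle a^i,m^i\rangle+M_{g+1}(v^i)}.$$
Let $\mathbb E_0$ refer to the experiment in which the labels are replaced by independent fair bits. The true experiment has density $\prod_i(1+\chi_i)$ with respect to it, so
$$\Pr[E]=\sum_{I\subseteq[K]}\mathbb E_0\Big[\mathbf 1_E\prod_{i\in I}\chi_i\Big].$$
Under $\mathbb E_0$, the support $S_{g+1}$ is independent of both players' inputs. The term $I=\emptyset$ is thus at most $J/N$.

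For $I\ne\emptyset$, pick $i\in I$ and condition on everything except $P=P_g$ and $a=a^i$. These two remain independent. Each transcript corresponds to a rectangle in $(P,a)$, and Bob's list depends only on the transcript and $a$. The factors $\chi_{i'}$ with $i'\ne i$ depend only on $P$. The conditional expectation is therefore a sum of at most $2^s$ terms of the form
$$\mathbb E\big[\phi(P)\psi(a)(-1)^{\langle a,m^i(P)\rangle}\big],\qquad|\phi|,|\psi|\le1.$$
By Cauchy–Schwarz, the square of such a term is at most
$$\mathbb E_a\Big(\mathbb E_P\,\phi(P)(-1)^{\langle a,m^i(P)\rangle}\Big)^2\le\Pr[m^i(P)=m^i(P')]=\kappa^g,$$
where $P'$ is an independent copy of $P$. The last equality holds because, given $v^i$, the entries of $m^i$ are independent Bernoulli$(\rho)$ variables. Summing over transcripts and over $I$ completes the proof. □

### Theorem 6.1 (Horizon law)

*Proof.* Part (i) combines Thm. 4.3 and Lem. 5.1.

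For (ii), note that $G\ge\log T$ by (5), and that $K$ and $\kappa<1$ are constants. If $g\ge CG$ with $C$ large, the last term of (4) is at most $1/T$.

Now let $g\le cG$ and $n=12g$. We have $\Phi(\beta,\log T)\le\beta^{(D-1)/2}(\log T)^{D+1}$, so the hypotheses of Thm. 4.4 hold when $c$ is small and $T$ is large. The procedure recovers $P_g$ and runs the decoder. By (3), it fails with probability less than $0.001+0.003$. □

### Corollary 6.2 (One model, with and without a built tool)

*Proof.* For the growing parameters,
$$\rho=\prod_{i=0}^{d-2}\Big(1-\frac{p-w}{p-i}\Big)\to\frac12.$$
Hence $\kappa\to1/2$. Also $K=o(g)$ and $N=g^{(1-o(1))\log g}$.

For (i), we may raise the budget to the stated limit. In either case, (1) gives $C\Phi(\beta,\log T)\le g/4$ when $c$ is small and $g$ is large. The last two terms of (4) are then $o(1/N)$, and $J/N=g^{-(1-o(1))\log g}$.

For (ii), the bound (3) is at most $g^{1-5\log2+o(1)}$, which tends to zero. One program parses the prompt and runs the decoder for all $g$. With bounded output logits, every token has probability at least a positive constant in every context. The model therefore writes this program with probability bounded away from zero. □

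### Theorem 6.3 (Unlimited backtracking)

*Proof.* Put $\delta=2^{-h-2}/W$. Run the protocol of Thm. 4.3 for the single paste in the root, with accuracy
$$\varepsilon=\frac{\delta}{2W}\,(7\sqrt D\beta\Lambda)^{-L}.$$
This costs $O(\Phi(\beta,h+\log W))$ bits, after which Bob can simulate every continuation alone. The layers are deterministic, so iterating (8) bounds the error in the output logits by $\delta/(2W)$ in all contexts at once. Each token probability is thus correct within a factor $e^{\pm\delta/W}$, and each step probability within a factor $e^{\pm\delta}$.

The *exit law* of a node describes how a search started there leaves its subtree. Its outcomes are an answer, a jump to a specified proper ancestor, and never leaving. A *trial* at the node samples one step and, if the step opens a child, applies the child's exit law. Trials are independent and repeat while they return to the node. So the exit law is the law of one trial conditioned on not returning.

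Suppose the real and simulated exit laws of all children agree, outcome by outcome, within factors $e^{\pm\eta}$. Then the trial laws agree within $e^{\pm(\delta+\eta)}$, and the conditioned laws agree within $e^{\pm2(\delta+\eta)}$. If return is certain in one system, it is certain in both, and neither leaves.

Nodes at depth $h$ have no children. By induction, the exponent at the root is at most $2^{h+2}\delta=1/W$. The two answer laws are therefore within total variation $1/W$. Bob samples from the simulated law, and Lem. 5.1 with $J=1$ gives the bound. □

## B The Prefix Can Be Read Back by Search

We prove Thm. 4.4. The bits are stored on small grids of keys placed around well-separated directions. Repeated sampling measures the attention output, and interpolation recovers the bits.

*Proof.* Let $\lambda=c_0\log T$, where $c_0\le1$ is fixed at the end. No other constant below depends on $c_0$ until that point. Taking $C\ge2/c_0$ ensures that $\lambda\ge1$ and $n\le e^\lambda$. Define $\mu$ and $\ell$ as in Appendix A, and put
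$$r=\lceil\ell\rceil,\qquad b=\lceil\lambda\rceil,\qquad\sigma=\sqrt{\mu/\beta},\qquad\omega=\frac{\mu}{4D^2r^2}.$$

**Keys and queries.** Let $C_1\ge20$ be a constant chosen below. Take a maximal set of unit vectors $u_1,\dots,u_I$ with pairwise distances at least $C_1\sqrt{\lambda/\beta}$. Balls of that radius around them cover the sphere, and $I\ge1$, so
$$I=\Omega\big((\beta/\mu)^{(D-1)/2}\big).$$
Complete each $u_i$ to an orthonormal basis $u_i,e_{i,2},\dots,e_{i,D}$. For $x,y\in\{0,\dots,r-1\}^D$, define
$$k_{i,x}=\frac12\Big[\Big(1+\frac{\sigma^2x_1}{Dr}\Big)u_i+\frac{\sigma}{Dr}\sum_{a\ge2}x_ae_{i,a}\Big],$$
$$q_{i,y}=\frac\beta2\Big[\Big(1+\frac{y_1}{Dr}\Big)u_i+\frac{\sigma}{Dr}\sum_{a\ge2}y_ae_{i,a}\Big].$$
Their norms are at most $1$ and $\beta$, respectively. With $\beta_y=\frac\beta4\big(1+\frac{y_1}{Dr}\big)$, direct expansion gives
$$\langle q_{i,y},k_{i,x}\rangle=\beta_y+\frac{\mu x_1}{4Dr}+\omega\langle x,y\rangle\le\beta_y+\mu.\tag{9}$$

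**Different directions barely interact.** Let $i'\ne i$ and $\theta=\|u_i-u_{i'}\|\ge20\sigma$. Write
$$q_{i,y}=\tfrac\beta2(tu_i+\sigma f),\qquad k_{i',x}=\tfrac12(t'u_{i'}+\sigma f').$$
Here $t\in[1,2]$, $t'\in[1,1+\sigma^2]$, $f\perp u_i$, $f'\perp u_{i'}$ and $\|f\|,\|f'\|\le1$. We have $\langle u_i,u_{i'}\rangle=1-\theta^2/2$, and both $\langle u_i,f'\rangle$ and $\langle f,u_{i'}\rangle$ are at most $\theta$. Hence
$$\tfrac4\beta\langle q_{i,y},k_{i',x}\rangle\le t+3\sigma^2+4\sigma\theta-\theta^2/2\le t-\theta^2/4,$$
and therefore
$$\langle q_{i,y},k_{i',x}\rangle\le\beta_y-C_1^2\lambda/16.\tag{10}$$

**The model.** A *slot* is a triple $(i,x,j)$ with $j\in[b]$. By (5), there are $n_0=Ir^Db=\Omega(\Phi(\beta,\lambda))$ slots. Let $n_1=\min(n,n_0)$, and assign distinct slots to the *window* of positions $n+1,\dots,n+n_1$. A bit $\xi$ in slot $(i,x,j)$ has key $k_{i,x}$ and value $2^{-j}\xi$ in the first coordinate. All other keys and value coordinates are zero.

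After position $2n$, reserve one position with query $q_{i,y}$ for each direction $i$ in use and each $y$. There are at most $nr^D=e^{O(\lambda)}$ such positions. All other queries are zero. If the first coordinate of the attention output is $o$, the model emits $1$ with probability $1/(1+e^{-o})$, and otherwise emits $0$. This map is $1$-stable.

**The procedure.** To read chunk $m=0,1,\dots$, start with $n-mn_1$ zeros, paste the hidden text, and extend with zeros through all the query positions. The paste ends by position $2n$. The window holds bits $mn_1+1,\dots,(m+1)n_1$, with zeros past the end of the text.

Let $V_{i,x}$ be the sum of the values in the slots $(i,x,\cdot)$. It is a multiple of $2^{-b}$ whose binary digits are the stored bits. Let $o_{i,y}\in[0,1]$ and $Z_{i,y}$ be the attention output and denominator at query $q_{i,y}$. Keys depend only on position, so $Z_{i,y}$ is known. By (9) and (10), $Z_{i,y}\le e^{\beta_y+O(\lambda)}$, and
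$$e^{-\beta_y}Z_{i,y}\,o_{i,y}=\sum_xe^{\omega\langle x,y\rangle}\,e^{\mu x_1/(4Dr)}V_{i,x}+E_{i,y},\qquad|E_{i,y}|\le ne^{-C_1^2\lambda/16}.\tag{11}$$

**Conditioning.** For fixed $i$, the matrix $(e^{\omega\langle x,y\rangle})_{y,x}$ is the $D$-th tensor power of the Vandermonde matrix with nodes $e^{\omega a}$, $0\le a<r$. Since $\mu\le r$, the nodes lie in $[1,2]$. Nodes $a$ and $a'$ differ by at least $\omega|a-a'|$.

Row $a$ of the inverse Vandermonde matrix lists the coefficients of a Lagrange polynomial. Its $\ell_1$ norm is at most
$$\frac{3^{r-1}}{\omega^{r-1}\,a!\,(r-1-a)!}\le\frac{(6/\omega)^{r-1}}{(r-1)!}\le\Big(\frac{6e}{\omega r}\Big)^r\le\Big(\frac{48eD^2\lambda}{\mu}\Big)^{2\ell}\le e^{C_2\lambda}.$$
Here we used $\omega r\le1$, $r\le2\ell\le2\lambda$ and $\ell\log(e\lambda/\mu)=\lambda$. The inverse of the tensor power thus increases sup norms by a factor of at most $e^{DC_2\lambda}$.

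**Recovery.** Put $C_3=DC_2+4$, and choose $C_1$ so that $|E_{i,y}|\le e^{-C_3\lambda}$. Repeatedly extending the context that ends just before a query position gives independent samples at that position. The logistic function has slope at least $1/6$ on $[0,1]$. By Hoeffding's inequality and a union bound, $e^{O(\lambda)}$ samples per query determine every left side of (11) within $e^{-C_3\lambda}$. This holds for all of the at most $n$ chunks at once, with probability at least $0.999$.

Solving (11) then gives each $V_{i,x}$ within $2e^{-4\lambda}<2^{-b-1}$. Rounding to a multiple of $2^{-b}$ recovers the bits.

**Cost.** The procedure processes at most $e^{C_4\lambda}$ positions, where $C_4\ge1$ depends only on $D$. Set $c_0=1/C_4$, so that this is at most $T$. With at most $R$ pastes, it reads the first $\min(n,Rn_0)$ bits. By (6), $n_0\ge c\,\Phi(\beta,\log T)$ for some $c>0$. At most $B$ bits remain, and the note stores them. □
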